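\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\Inf}{\mathbf{I}}
\newcommand{\Comp}{\mathcal{K}}

\begin{document}

{\LARGE \flushleft Regions and Distinct Linear Components of Three-Layer ReLU Networks\par}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
This paper determines how often a ReLU network with one hidden layer can reuse the same affine function on different regions. Suppose that the output consists of $K$ distinct affine functions. The results include: With $n$-dimensional input there are at most $n!\,K^{e_n}$ regions, where $e_n=n2^n/(2^n-1)$; The exponents $e_n=2,\,8/3,\,24/7,\dots$ are sharp for every $n$; When the input dimension is unrestricted, the maximum number of regions is $K^{(1/4+o(1))\log_2K}$. The previous upper bounds were $O(K^{n+1})$ and $K!$, which hold for all continuous piecewise linear functions. The proofs turn regions into parallelepipeds of affine functions and count the latter by entropy.

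\section{Introduction}
A three-layer ReLU network, that is, one with a single hidden layer, cuts its input space by hyperplanes and outputs an affine function on each region. Theorem 1 of \citet{Huang2022} equates the number of these linear components with the number of regions, because different regions activate different sets of units.

As a count of \emph{distinct} functions, this is correct for generic output weights. For special weights, however, two sets of units may have the same sum. With $\sigma(x)=\max(0,x)$, the output $\sigma(x)-2\sigma(x-1)+\sigma(x-2)$ has four regions and only three components. We ask how far apart the two numbers can be.

\subsection{The Extremal Problem}
Let $R_n(K)$ be the largest number of regions of a three-layer network on $\R^n$, of any width, that has at most $K$ distinct components. Hyperplanes across which the output does not bend are discarded. We prove that for every fixed $n$,
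\begin{equation}\label{main1}
R_n(K)=K^{e_n+o(1)},\qquad e_n=\frac{n}{1-2^{-n}}=n+\frac{n}{2^n-1},
\end{equation}
as $K\to\infty$, and that
\begin{equation}\label{main2}
\sup_nR_n(K)=K^{(1/4+o(1))\log_2K}.
\end{equation}

\subsection{Previous Works}
The numbers of regions and of components are the two usual measures of the complexity of a continuous piecewise linear function, and their relation has been studied without restrictions on the architecture. A function on $\R^n$ with $K$ components needs at most $K!$ convex pieces \citep{Tarela1999,He2020}. \citet{Chen2022} gave the bound $O(K^{2n})$ for fixed $n$. \citet{Zanotti2025} improved it to $O(K^{n+1})$ and constructed functions with $K^{n+1-o(1)}$ pieces. We know of no better earlier upper bounds for three-layer networks.

For $n=1$, every continuous piecewise linear function is the output of a three-layer network, and equation \ref{main1} is due to \citet{Balogh2004}, in the language of monotone paths in line arrangements. The cases $n\ge2$ and equation \ref{main2} are, to our knowledge, new.

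\subsection{Additive Framework}
The line of a ReLU does not stop when it meets another line. So if exactly two lines of a planar network cross at a point, the four components around that point have the form
\[
x,\quad x+d_1,\quad x+d_2,\quad x+d_1+d_2 .
\]
They make a parallelogram in the vector space of affine functions. The crossing is the common zero of $d_1$ and $d_2$, so different crossings give parallelograms that are not translates of each other. This leads to a question of additive combinatorics: how many parallelepipeds, up to translation, can a set of $K$ points contain?

\subsection{Arrangements and Contributions}
Section 2 fixes the notation. Section 3 reduces the counting of regions to that of parallelepipeds, allowing any number of hyperplanes through a vertex. Section 4 proves the upper bound of equation \ref{main1} (theorem \ref{upper}), and section 5 constructs networks that match it (theorem \ref{lower}). Section 6 proves equation \ref{main2} (theorem \ref{free}). Section 7 treats multi-outputs, deeper networks and general position, and section 8 is a discussion. The appendix proves an inequality needed in section 6.

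\section{Preliminaries}
This section defines the objects to be counted and lists the standard facts that we use.

\subsection{Regions and Components}
In the notation of \citet{Huang2022}, network $n^{(1)}m^{(1)}1'^{(1)}$ outputs the function $f(\boldsymbol{x})=\sum_{j=1}^m\alpha_j\sigma(\boldsymbol{w}_j^T\boldsymbol{x}+b_j)$ on $\R^n$. Substituting $\sigma(s)=(s+|s|)/2$ and collecting the units that have the same hyperplane, we get the \emph{reduced form}
\begin{equation}\label{red}
f=a_0+\sum_jc_j|\ell_j| .
\end{equation}
Here $a_0$ is affine, the $\ell_j$'s are nonconstant affine functions with distinct zero hyperplanes, and all $c_j\neq0$. Conversely, every function of this form is the output of a three-layer network.

\begin{dfn}
The regions of $f$ are the connected components of the complement of the hyperplanes $\ell_j=0$, and their number is $R(f)$. A component of $f$ is an affine function that equals $f$ on some region. The set of components is $\Comp(f)$, and $K(f)=|\Comp(f)|$. The rank of $f$ is the dimension of the span of the gradients of the $\ell_j$'s.
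\end{dfn}

Two regions adjacent along $\ell_j=0$ have components that differ by $\pm2c_j\ell_j\ne0$. Hence the regions are exactly the maximal connected open sets on which $f$ is affine, which are the pieces counted by \citet{Zanotti2025}.

\subsection{Cubes and Shapes}
\begin{dfn}
Let $A$ be a finite subset of a real vector space. An $r$-cube in $A$ is a tuple $(x;d_1,\dots,d_r)$ such that the $d_i$'s are linearly independent and all the vertices $x_\omega=x+\sum_i\omega_id_i$, $\omega\in\{0,1\}^r$, belong to $A$. Its shape is the ordered tuple $(d_1,\dots,d_r)$. The set of shapes of $r$-cubes in $A$ is $S_r(A)$.
\end{dfn}

\subsection{Several Notes}
\begin{itemize}
\item[1.] Logarithms have base 2. Random variables take finitely many values, $\Ent$ denotes entropy, and $\Inf$ denotes mutual information. We use the chain rule and the fact that conditioning does not increase entropy.
\item[2.] Suppose that $Z$ takes its values in a finite set $E$, and that $w:E\to[0,\infty)$ is positive on those values. Jensen's inequality gives
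\begin{equation}\label{gibbs}
\Ent(Z)+\mathbb{E}\log w(Z)\le\log\sum_{z\in E}w(z).
\end{equation}
\item[3.] An arrangement of hyperplanes is \emph{central} if all of them contain the origin. Its \emph{facets} are its relatively open faces of codimension one. Each facet borders two regions.
\item[4.] Since $r<e_r\le r+1$, the exponent $e_r$ increases with $r$.
\end{itemize}

\section{From Regions to Cubes}
A vertex that lies on exactly $n$ hyperplanes gives a cube as in section 1.3. A vertex on more hyperplanes may touch very many regions, and the contributions of its units may cancel. We show that it still supplies a proportional number of shapes.

\subsection{A Single Vertex}
The first lemma is known \citep{Fukuda1991}, and we include its short proof.

\begin{lem}\label{facets}
If a central arrangement in $\R^r$ with $r\ge2$ has $R$ regions and $F$ facets, then $F\le(r-1)R$.
\end{lem}
\begin{proof}
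For $r=2$, the pair $(F,R)$ is $(0,1)$, $(1,2)$ or $(2k,2k)$ with $k\ge2$. For $r\ge3$, insert the hyperplanes one at a time. The old hyperplanes cut the new one into an arrangement with $R'$ regions and $F'$ facets, where $F'\le(r-2)R'$ by induction. The insertion increases $R$ by $R'$. It creates $R'$ facets on the new hyperplane. It also splits at most $F'$ old facets in two, since each of them is split along its own facet of the smaller arrangement. So $F$ increases by at most $(r-1)R'$.
\end{proof}

\begin{lem}\label{local}
Let $h=\sum_jc_j|\ell_j|$ be a reduced form of rank $r\ge1$ on $\R^r$, with $\ell_j(0)=0$ for all $j$. Then $|S_r(\Comp(h))|\ge R(h)/r!$.
\end{lem}
\begin{proof}
For $r=1$ we have $h=c|\ell|$, with two regions and the two shapes $\pm2c\ell$. Let $r\ge2$ and use induction.

Call a region \emph{null} if $h$ vanishes on it. Since the rank is $r$, the closure of each region is a pointed cone, and so it has at least $r$ facets. No facet borders two null regions. By lemma \ref{facets} there are at most $(r-1)R(h)/r$ null regions, so at least $R(h)/r$ regions are not null. Each of the latter has an extreme ray on which $h\ne0$.

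Let $U$ be the set of unit vectors $u$ that span an extreme ray of some region and satisfy $h(u)\neq0$. For $u\in U$, put
\[
h_u=\sum_{\ell_j(u)=0}c_j|\ell_j|,\qquad
\lambda_u=\sum_{\ell_j(u)\ne0}c_j\operatorname{sgn}(\ell_j(u))\,\ell_j .
\]
Then $h_u$ is a reduced form of rank $r-1$ on $\R^r/\R u$. Its regions correspond bijectively to the regions of $h$ whose closures contain $u$. Therefore
\begin{equation}\label{rays}
\sum_{u\in U}R(h_u)\ge R(h)/r .
\end{equation}

Near $u$ we have $h=h_u+\lambda_u$, and near $-u$ we have $h=h_u-\lambda_u$. Every region of $h_u$, viewed in $\R^r$, comes arbitrarily close to both points. Thus $\Comp(h)$ contains both $\Comp(h_u)-\lambda_u$ and $\Comp(h_u)+\lambda_u$. The elements of $\Comp(h_u)$ vanish at $u$, while $\lambda_u(u)=h(u)\ne0$. It follows that each $(d_1,\dots,d_{r-1})\in S_{r-1}(\Comp(h_u))$ extends to a shape
\[
(d_1,\dots,d_{r-1},2\lambda_u)\in S_r(\Comp(h)).
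\]
This shape determines $u$. Indeed, the common kernel of its first $r-1$ entries is $\R u$, and the last entry distinguishes $u$ from $-u$ because $\lambda_{-u}=-\lambda_u\neq0$. The induction hypothesis and inequality \ref{rays} now give
\[
|S_r(\Comp(h))|\ge\sum_{u\in U}\frac{R(h_u)}{(r-1)!}\ge\frac{R(h)}{r!}.\qedhere
\]
\end{proof}

\subsection{The Whole Arrangement}
\begin{prp}\label{reduce}
Let $f$ be the output of a three-layer network, of rank $r\geq1$. Then there is a set $A\subset\R^{r+1}$ such that $|A|=K(f)$ and $R(f)\le r!\,|S_r(A)|$. In particular, $2^r\le K(f)$.
\end{prp}
\begin{proof}
Subtracting $a_0$ in equation \ref{red} changes neither $R(f)$ nor $K(f)$, and the remaining function factors through a linear map onto $\R^r$. So we may assume that $n=r$. Let $A=\Comp(f)$, a subset of the $(r+1)$-dimensional space of affine functions.

Since the rank is full, the closure of every region contains a vertex of the arrangement. For a vertex $v$, let $h_v$ be the sum of the terms $c_j|\ell_j|$ with $\ell_j(v)=0$. Exactly $R(h_v)$ regions touch $v$. The difference $f-h_v$ is affine near $v$, so $A$ contains a translate of $\Comp(h_v)$. By lemma \ref{local}, with $v$ as the origin, this yields at least $R(h_v)/r!$ shapes in $S_r(A)$. The entries of each of them have $v$ as their only common zero, so different vertices yield different shapes. Summing over $v$ proves the inequality. In particular $A$ contains an $r$-cube, which has $2^r$ distinct vertices.
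\end{proof}

\section{Upper Bound in Fixed Dimension}
The exponent $e_n$ comes from the next lemma.

\begin{lem}\label{shapes}
Every finite set $A$ satisfies $|S_r(A)|\le|A|^{e_r}$.
\end{lem}
\begin{proof}
Assume that $S_r(A)$ is nonempty, and choose one cube of each shape. Let $(x;d_1,\dots,d_r)$ be uniformly distributed among the chosen cubes, and put
\[
\eta_j=\Ent(d_j\mid d_1,\dots,d_{j-1}),\qquad
\beta_j=\max_\omega\Ent(x_\omega\mid d_1,\dots,d_j).
\]
The set $S_r(A)$ is invariant under permutations of the entries. Hence
\[
\eta_{j+1}\le\Ent(d_{j+1}\mid d_1,\dots,d_{j-1})=\eta_j .
\]

For $j\ge1$, take $\omega$ attaining $\beta_j$, and let $\omega'$ differ from it only in the $j$th entry. The pairs $(d_j,x_\omega)$ and $(x_\omega,x_{\omega'})$ determine each other, so
\[
\eta_j+\beta_j=\Ent(x_\omega,x_{\omega'}\mid d_1,\dots,d_{j-1})\le2\beta_{j-1}.
\]
Multiplying by $2^{-j}$ and summing, we get $\sum_j2^{-j}\eta_j\le\beta_0\le\log|A|$. Both $2^{-j}$ and $\eta_j$ are nonincreasing, so Chebyshev's sum inequality gives
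\[
\log|A|\ge\frac1r\Big(\sum_{j=1}^r2^{-j}\Big)\Big(\sum_{j=1}^r\eta_j\Big)=\frac{\log|S_r(A)|}{e_r}.\qedhere
\]
\end{proof}

\begin{rmk}
The proof does not use the independence of the $d_i$'s. Without that condition, the case $r=2$, $A=B+B$ yields the inequality $|B-B|\le|B+B|^{4/3}$ of \citet{Freiman1973}. The monotonicity of the $\eta_j$'s is the idea behind the inequalities of \citet{Han1978}. Entropy was applied to a different count of parallelepipeds by \citet{Manners2015}.
\end{rmk}

\begin{thm}\label{upper}
The output $f$ of any network $n^{(1)}m^{(1)}1'^{(1)}$ satisfies $R(f)\le n!\,K(f)^{e_n}$.
\end{thm}
\begin{proof}
The case of rank $0$ is trivial. For rank $1\le r\le n$, proposition \ref{reduce} and lemma \ref{shapes} give $R(f)\le r!\,K(f)^{e_r}\le n!\,K(f)^{e_n}$.
\end{proof}

\section{Construction of Extremal Networks}
Our networks have the form
\begin{equation}\label{sum}
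f(x_1,\dots,x_n)=\varphi_1(x_1)+\dots+\varphi_n(x_n),
\end{equation}
where each $\varphi_i$ is a zigzag. As in \citet{Balogh2004}, a long zigzag is built by translating a short one many times and joining the copies with new lines. The additional problem here is to coordinate the $n$ zigzags so that the sums of their intercepts take few values.

An example shows the arithmetic needed for $n=2$. Consider integer $2\times2$ matrices with entries of size $O(L)$. The differences of matrices supported on a single row give about $L^4$ values, and the same holds for columns. But a row matrix plus a column matrix always has a zero entry, so there are only $O(L^3)$ such sums. Breakpoints come from differences of intercepts, while components come from sums. This suggests $L^4\cdot L^4$ regions with $L^3$ components. Below, reflection symmetries of arrays of digits play the part of the rows and columns.

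\subsection{Knots and Values}
Fix an odd integer $p\ge3$, and let $L\ge2$ be an integer. For $k=1,\dots,p$, put
\[
Q_k=\{a\in\Z^n:|a_i|<p^k/2\text{ for all }i\},\qquad M=L^{|Q_p|},\qquad L_k=M^{1/|Q_k|}.
\]
Since $|Q_k|=p^{kn}$, each $L_k$ is an integer.

\begin{dfn}
A word is a tuple $t=(t_1,\dots,t_p)$ of arrays $t_k:\Z^n\to\{0,\dots,L_k-1\}$, where $t_k$ vanishes outside $Q_k$. We call $t_k$ the $k$th level of $t$, and its entries on $Q_k$ its digits.
\end{dfn}

Each level has $M$ possibilities, so there are $M^p$ words. Let $B=5M$, $E=p^p$, and $z_i=B^{E^{i-1}}$ for $i=1,\dots,n+1$. For $a\in\Z^n$, define the place value
\[
\pi(k,a)=z_{n+1}^{\,k}\,z_1^{a_1}\cdots z_n^{a_n}.
\]
For $a\in Q_k$ we have $|a_i|<E/2$. So the place values of the digits are distinct powers of $B$, and higher levels have larger place values. Let $\rho_i$ change the sign of the $i$th coordinate of $\Z^n$, and set
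\begin{equation}\label{XY}
X(t)=\sum_{k,a}t_k(a)\pi(k,a),\qquad Y_i(t)=\sum_{k,a}t_k(a)\pi(k,\rho_ia).
\end{equation}

\begin{lem}\label{lip}
Let $t\neq t'$ be words, and let $j$ be the highest level at which they differ. Then for every $i$,
\[
|Y_i(t')-Y_i(t)|<z_i^{p^j}\,|X(t')-X(t)| .
\]
If $X(t)<X(t')$ are consecutive values of $X$, then below level $j$ all digits of $t$ are maximal and all digits of $t'$ are zero.
\end{lem}
\begin{proof}
Let $\pi$ be the largest place value at which the digits differ. The smaller places contribute at most $M\pi/(B-1)<\pi/2$ in absolute value to $X(t')-X(t)$. Hence $|X(t')-X(t)|>\pi/2$, and $X$ orders the words lexicographically, which gives the second assertion. For $k\le j$ and $a\in Q_k$ we have
\[
\pi(k,\rho_ia)=z_i^{-2a_i}\pi(k,a)\le z_i^{p^j-1}\pi(k,a).
\]
So $|Y_i(t')-Y_i(t)|\le2M\pi z_i^{p^j-1}$. Since $z_i>4M$, the first assertion follows.
\end{proof}

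We now define $\varphi_i$, whose graph passes through all the points $(X(t),Y_i(t))$. Let $X(t)<X(t')$ be consecutive, with $j$ as in the lemma. The graph leaves the first point with slope $z_i^{p^j}$ and reaches the second with slope $-z_i^{p^j}$. By lemma \ref{lip}, these two lines meet strictly between $X(t)$ and $X(t')$. The first and last segments of the graph are extended to infinity.

Each $\varphi_i$ is continuous and has at least $M^p-1$ breakpoints. So $f$ of equation \ref{sum} has the form of equation \ref{red}, its arrangement is a grid, and
\begin{equation}\label{manyR}
R(f)\ge M^{pn}.
\end{equation}

\subsection{Counting the Components}
\begin{lem}\label{few}
Let $\gamma=(1+1/p)^n-2^{-n}$. Then $K(f)\le CM^{n+p\gamma}$, where $C$ depends only on $n$ and $p$.
\end{lem}
\begin{proof}
A component of $f$ is the sum of one linear piece of each $\varphi_i$. The $i$th piece has slope $s_i=\epsilon_iz_i^{p^{j_i}}$, where $\epsilon_i=\pm1$ and $1\le j_i\le p$. Its intercept is $Y_i(t^i)-s_iX(t^i)$, where $t^i$ is the word of the knot at its end. Fix all the pairs $(\epsilon_i,j_i)$, in one of $(2p)^n$ ways. This fixes the gradient. By equation \ref{XY}, the constant term is $\sum_{i,k,a}u_{ik}(a)\pi(k,a)$, where
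\[
u_{ik}(a)=t^i_k(\rho_ia)-\epsilon_i\,t^i_k(a-p^{j_i}\boldsymbol{e}_i)
\]
and $\boldsymbol{e}_i$ is the $i$th unit vector. We divide the arrays $u_{ik}$ into three groups.

\textbf{Case $k<j_i$}: By lemma \ref{lip}, the digits of $t_k^i$ are all maximal if $\epsilon_i=1$ and all zero if $\epsilon_i=-1$. So these arrays are already fixed.

\textbf{Case $k=j_i$}: There are at most $M$ choices for each $i$, and $M^n$ in total.

\textbf{Case $k>j_i$}: For each $k$, let $I=\{i:j_i<k\}$ and $v_k=\sum_{i\in I}u_{ik}$. It is enough to show that $v_k$ has $O(M^\gamma)$ possibilities. We may assume that $I$ is nonempty.

Let $\tau_i$ be the reflection of $\Z^n$ that replaces $a_i$ by $p^{j_i}-a_i$. Since $\rho_i\tau_ia=a-p^{j_i}\boldsymbol{e}_i$ and $\tau_ia-p^{j_i}\boldsymbol{e}_i=\rho_ia$, we have $u_{ik}\circ\tau_i=-\epsilon_iu_{ik}$. So the operator $P_iu=u+\epsilon_i\,u\circ\tau_i$ annihilates $u_{ik}$. The operators $P_i$ commute, and therefore
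\begin{equation}\label{kill}
\Big(\prod_{i\in I}P_i\Big)v_k=0 .
\end{equation}
Let $\Omega=\{a:a_i>p^{j_i}/2\text{ for all }i\in I\}$. For $a\in\Omega$, equation \ref{kill} expresses $v_k(a)$ as a signed sum of the entries at the other reflected images of $a$, and all of these lie outside $\Omega$. Thus $v_k$ is determined by its entries outside $\Omega$.

The array $v_k$ is supported in the box given by $-p^k/2<a_i<p^k/2+p^{k-1}$ for all $i$, which has $(1+1/p)^n|Q_k|$ points. The points of this box with all $a_i\ge p^{k-1}$ lie in $\Omega$, and there are more than $2^{-n}|Q_k|$ of them. So $v_k$ is determined by at most $\gamma|Q_k|$ entries, each an integer of absolute value less than $2nL_k$. The number of possibilities is at most
\[
(4nL_k)^{\gamma|Q_k|}=(4n)^{\gamma|Q_k|}M^\gamma .
\]
Multiplying over the $p$ levels completes the proof.
\end{proof}

\subsection{General Result}
\begin{thm}\label{lower}
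For every $n\geq1$ and $\varepsilon>0$, we have $R_n(K)\ge K^{e_n-\varepsilon}$ for all sufficiently large $K$.
\end{thm}
\begin{proof}
As $p\to\infty$, the ratio $\theta=pn/(n+p\gamma)$ tends to $n/(1-2^{-n})=e_n$. Fix $p$ with $\theta>e_n-\varepsilon$. For large $K$, choose the largest $L$ such that $CM^{n+p\gamma}\le K$. Replacing $L$ by $L+1$ changes $M$ by a bounded factor. So lemma \ref{few} and inequality \ref{manyR} give $R_n(K)\ge cK^\theta$, with $c>0$ independent of $K$.
\end{proof}

\begin{rmk}
These networks have rational parameters and $m=\Theta(M^p)$ units. They have $\Theta(m^n)$ regions, the largest possible order, while for large $p$ they have only $O(m^{1-2^{-n}+\varepsilon})$ components. So there are far fewer components than units, although the output bends along every hyperplane.
\end{rmk}

\section{Arbitrary Input Dimension}
By proposition \ref{reduce}, the rank of a network is at most $\log K$. Theorem \ref{upper} therefore gives $\log R\le(1+o(1))\log^2K$ in every dimension. This section finds the sharp constant.

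\subsection{Counting Cubes of High Dimension}
A new edge of an $r$-cube seems to have $K$ choices. We show that, after a bounded number of edges have been chosen, its entropy corresponds to only about $K/2^r$ choices. The reason is that adding a cube expands a sumset, a phenomenon used by \citet{Green2006}. We need the following weighted form of it, which is proved in the appendix.

\begin{lem}\label{conv}
For each $0<\varepsilon<1$ there is an integer $t\ge2$ with the following property, where $q=1-(1-\varepsilon)/t$. Let $D\ge1$, let $g_1,\dots,g_t$ be finitely supported probability distributions on $\R^D$, and let $U=U_1\times\dots\times U_D$ with all $|U_j|\le2$. Then
\[
\sum_{z_1+\dots+z_t\in U}\ \prod_{i=1}^tg_i(z_i)^q\le2^{\varepsilon D}.
\]
\end{lem}

\begin{lem}\label{cubes}
For each $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. If $A\subset\R^{r+1}$ and $|A|\le2^\kappa$, then the number $N$ of $r$-cubes in $A$ is at most $2^{(1/4+3\varepsilon)\kappa^2+C_\varepsilon\kappa}$.
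\end{lem}
\begin{proof}
We may assume that $N>0$, so that $r\le\kappa$. Take $t$ and $q$ from lemma \ref{conv}, and let $s=\lceil(t+1)/\varepsilon\rceil$ and $J=st$. If $r\le J$, the bound $N\le|A|^{r+1}$ is enough. Suppose that $r>J$.

Let $(x;d_1,\dots,d_r)$ be uniformly distributed over all the $N$ cubes. Let $Y=x+\sum_{i>J}\omega_id_i$, where the $\omega_i$'s are fair bits, independent of each other and of the cube. Put
\[
\eta_i=\Ent(d_i\mid x,d_1,\dots,d_{i-1}),\qquad \iota_i=\Inf(d_i;Y\mid x,d_1,\dots,d_{i-1}).
\]
The distribution of the cube is invariant under permutations of the $d_i$'s, and both $x+d_1$ and $Y$ lie in $A$. Therefore
\begin{equation}\label{budget}
\kappa\ge\eta_1\ge\dots\ge\eta_r\ge0,\qquad\sum_{i\le J}\iota_i\le\Ent(Y)\le\kappa .
\end{equation}

Fix $j\in\{0,t,\dots,(s-1)t\}$, and write $W=(x,d_1,\dots,d_j)$ and $Z=(d_{j+1},\dots,d_{j+t})$. Condition on a value of $W$. The entries of $Z$ then have a common law $g$. The law $\nu$ of $Y$ is a mixture of uniform distributions on the vertex sets $V$ of $(r-J)$-cubes. For $a\in A$, the set $a-V$ is a product as in lemma \ref{conv}, in a basis that extends the edges of $V$. Applying that lemma to each $a-V$, we obtain
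\[
\sum_{y+z_1+\dots+z_t\in A}\nu(y)\prod_{i=1}^tg(z_i)^q\le2^{b},\qquad b=\kappa-(r-J)+\varepsilon(r+1).
\]
The point $Y+d_{j+1}+\dots+d_{j+t}$ is a vertex of the cube, so it always lies in $A$. We apply inequality \ref{gibbs} to $(Y,Z)$ with the weight $\nu(y)\prod_ig(z_i)^q$, and then average over $W$. This gives
\[
\Ent(Z\mid Y,W)-qt\,\eta_{j+1}\le b .
\]
Here $\Ent(Z\mid Y,W)=\sum_{i=j+1}^{j+t}(\eta_i-\iota_i)$ and $qt=t-(1-\varepsilon)$. Hence
\[
(1-\varepsilon)\eta_J\le(1-\varepsilon)\eta_{j+1}\le b+t(\eta_{j+1}-\eta_{j+t})+\sum_{i=j+1}^{j+t}\iota_i .
\]
Averaging over the $s$ values of $j$ and using the inequalities \ref{budget}, we find that $(1-\varepsilon)\eta_J\le b+(t+1)\kappa/s\le b+\varepsilon\kappa$. Since $\eta_J\le\kappa$ and $r\le\kappa$, it follows that
\[
\eta_J\le\kappa-r+3\varepsilon\kappa+J+1 .
\]
Finally,
\[
\log N=\Ent(x)+\sum_{i=1}^r\eta_i\le(J+1)\kappa+r\eta_J\le r(\kappa-r)+3\varepsilon\kappa^2+2(J+1)\kappa,
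\]
and $r(\kappa-r)\le\kappa^2/4$.
\end{proof}

\subsection{General Result}
\begin{thm}\label{free}
As $K\to\infty$, we have $\log\sup_nR_n(K)=(1/4+o(1))\log^2K$.
\end{thm}
\begin{proof}
Let $\kappa=\log K$. There are no more shapes than cubes, and $\log r!=O(\kappa\log\kappa)$ for $r\le\kappa$. So proposition \ref{reduce} and lemma \ref{cubes}, with $\varepsilon$ arbitrarily small, give the upper bound.

For the lower bound, let $n=\lfloor\kappa/2\rfloor$ and $L=\lfloor2^n/(3n)\rfloor$. Let $\varphi(x)$ be the distance from $x$ to $2\Z$ for $0\le x\le L$, with the first and last pieces extended to infinity. It has $L$ pieces, whose slopes are $\pm1$ and whose intercepts are integers of absolute value at most $L$. So $f=\sum_{i=1}^n\varphi(x_i)$ has at most $2^n(2nL+1)\le4^n\le K$ components. It has $L^n$ regions, and $n\log L=\kappa^2/4-O(\kappa\log\kappa)$.
\end{proof}

\section{Applications}
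\subsection{Multi-Output Case}
For a network with $\mu$ outputs, equation \ref{red} holds with nonzero vectors $c_j\in\R^\mu$, and the components are affine maps into $\R^\mu$.

\begin{cl}
The upper bounds of theorems \ref{upper} and \ref{free} hold for network $n^{(1)}m^{(1)}\mu'^{(1)}$, uniformly in $\mu$.
\end{cl}
\begin{proof}
Compose the output with a linear functional that vanishes at none of the $c_j$'s. The regions are unchanged, and the number of components does not increase.
\end{proof}

\subsection{Advantage of a Second Hidden Layer}
For a deeper network, a region again means a maximal connected open set on which the output is affine.

\begin{cl}
For $n\ge2$, adding a second hidden layer raises the exponent of equation \ref{main1} from $e_n<n+1$ to $n+1$. With unrestricted input dimension, it raises the maximum of equation \ref{main2} to at least $2^{K-o(K)}$.
\end{cl}
\begin{proof}
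By theorem 1 of \citet{Brunck2026}, every continuous piecewise linear function on $\R^n$ is the output of a ReLU network with two hidden layers. The first claim then follows from the two bounds of \citet{Zanotti2025} quoted in section 1.2. For the second, the median of $2k+1$ variables has $2k+1$ components. It equals $x_1$ on $\binom{2k}{k}$ different regions, one for each choice of the $k$ variables that are smaller than $x_1$.
\end{proof}

\subsection{General Position}
Corollary 2 of \citet{Huang2022} concerns hyperplanes in general position: any $k\le n$ of them meet in codimension $k$, and no $n+1$ of them have a common point. Since $e_n>3$ for $n\ge3$, the next result shows that extremal networks in those dimensions cannot be of this kind.

\begin{prp}\label{gp}
If the hyperplanes of equation \ref{red} are in general position in $\R^n$, then $R(f)\le C_nK(f)^3$, where $C_n$ depends only on $n$.
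\end{prp}
\begin{proof}
Let $K_n(m)$ be the least possible value of $K(f)$ with $m$ such hyperplanes, and put $K_0(m)=1$. We may assume that $m\ge n$. Let $h=\lceil n/2\rceil$. A set $S$ of $h$ hyperplanes meets in a flat $F$ of dimension $n-h$. If this dimension is positive, the other hyperplanes are in general position on $F$. So $f|_F$ has at least $K_{n-h}(m-h)$ components.

Choose a point in a region of $f|_F$. Near this point $f=a+\sum_{j\in S}c_j|\ell_j|$ with $a$ affine, so both $a\pm\sum_{j\in S}c_j\ell_j$ are components of $f$. This ordered pair determines $S$, because any $2h\le n+1$ or fewer of the $\ell_j$'s are linearly independent. It also determines the component $a|_F$ of $f|_F$. Hence
\[
K_n(m)^2\ge\binom mhK_{n-h}(m-h).
\]
Since $\frac12\big(h+\frac{n-h}3\big)\ge\frac n3$, induction gives $K_n(m)=\Omega(m^{n/3})$ for fixed $n$. As $R(f)=O(m^n)$, the conclusion follows.
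\end{proof}

\section{Discussion}
In a three-layer network, a unit changes the output by the same affine function everywhere along its hyperplane. \citet{Huang2022} calls the resulting difficulty the interference among hyperplanes. Theorems \ref{upper} to \ref{free} measure one of its costs, namely how much it limits the reuse of components.

Two questions remain open here. First, we have not determined the factor $K^{o(1)}$ of equation \ref{main1}. Second, we do not know the sharp exponent under general position for $n\ge2$. Our extremal arrangements are grids, and proposition \ref{gp} is not claimed to be optimal.

\section*{Appendix}
We use the Kolmogorov--Rogozin inequality \citep{Rogozin1961} in the following form. There is an absolute constant $C$ such that independent real random variables $Z_j$ with finitely supported laws $g_j$ satisfy
\[
\max_z\mathbb{P}\Big(\sum_jZ_j=z\Big)\le C\Big(\sum_j(1-\max g_j)\Big)^{-1/2}.
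\]

\begin{proof}[Proof of lemma \ref{conv}]
\textbf{Case $D=1$}: We show that for fixed $\varepsilon$ the sum is at most $1+o(1)$ as $t\to\infty$, uniformly in the $g_i$'s and $U$. Only tuples $z=(z_1,\dots,z_t)$ with all $g_i(z_i)>0$ matter. Write
\[
G(z)=\prod_jg_j(z_j),\qquad G_i(z)=\prod_{j\ne i}g_j(z_j).
\]
Then $G_i$ is a probability distribution in the variables $z_j$ with $j\ne i$. When these variables are fixed, at most two values of $z_i$ put $z_1+\dots+z_t$ in $U$. Call the index $i$ \emph{light} for $z$ if $g_i(z_i)\le1/2$.

First consider the tuples with at most $\sqrt t$ light indices. Let $\theta_i=1/t$ if $i$ is light, and $\theta_i=1$ otherwise. By the inequality of arithmetic and geometric means,
\[
G^q\le G^{1-1/t}=\prod_iG_i^{1/t}\le t^{1/\sqrt t}\prod_i(\theta_iG_i)^{1/t}\le t^{1/\sqrt t}\cdot\frac1t\sum_i\theta_iG_i .
\]
Of two different values of $z_i$, at least one makes $i$ light. So the sum of $\theta_iG_i$ over the admissible tuples is at most $1+1/t$. These tuples therefore contribute at most $t^{1/\sqrt t}(1+1/t)=1+o(1)$.

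For the remaining tuples, we use
\[
G^q=\prod_i\big(g_i(z_i)^\varepsilon G_i\big)^{1/t}\le\frac1t\sum_ig_i(z_i)^\varepsilon G_i .
\]
Fix $i$ and let $c=t^{-1/16}$. In the sum of $g_i(z_i)^\varepsilon G_i$, the terms with $g_i(z_i)\le c$ contribute at most $2c^\varepsilon$. There are at most $1/c$ other values of $z_i$, and they contribute at most $2P/c$. Here $P$ is the largest probability that independent variables $Z_j\sim g_j$, $j\ne i$, have a prescribed sum and more than $\sqrt t-1$ light indices.

Let $\Lambda$ be the expected number of light indices $j\neq i$. If $\Lambda\le t^{1/4}$, Markov's inequality gives $P=O(t^{-1/4})$. Otherwise we use $1-\max g_j\ge\frac12\mathbb{P}(j\text{ is light})$, and the Kolmogorov--Rogozin inequality gives $P\le C(\Lambda/2)^{-1/2}=O(t^{-1/8})$. In both cases $2c^\varepsilon+2P/c=o(1)$. So the whole sum is at most $2^\varepsilon$ when $t$ is large enough.

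\textbf{Case $D>1$}: Keep the same $t$. Write $z_i=(z_i',z_i'')\in\R^{D-1}\times\R$, and factor $g_i(z_i)=g_i'(z_i')\,g_i(z_i''\mid z_i')$ into a marginal and a conditional distribution. For fixed $z_1',\dots,z_t'$, the sum over the last coordinates is at most $2^\varepsilon$ by the first case. The remaining sum is at most $2^{\varepsilon(D-1)}$ by induction.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Balogh et al.(2004)]{Balogh2004} Balogh, J., Regev, O., Smyth, C., Steiger, W., \& Szegedy, M. (2004). Long monotone paths in line arrangements. \emph{Discrete \& Computational Geometry}, 32, 167--176.

\bibitem[Brunck et al.(2026)]{Brunck2026} Brunck, F., Hertrich, C., Ruess, K., Stade, J., \& Yehudayoff, A. (2026). Two ReLU layers is all you need. arXiv:2610.28587.

\bibitem[Chen et al.(2022)]{Chen2022} Chen, K.-L., Garudadri, H., \& Rao, B. D. (2022). Improved bounds on neural complexity for representing piecewise linear functions. \emph{Advances in Neural Information Processing Systems}, 35, 7167--7180.

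\bibitem[Freiman and Pigarev(1973)]{Freiman1973} Freiman, G. A., \& Pigarev, V. P. (1973). The relation between the invariants $R$ and $T$ (in Russian). In \emph{Number-Theoretic Studies in the Markov Spectrum and in the Structural Theory of Set Addition}, 172--174.

\bibitem[Fukuda et al.(1991)]{Fukuda1991} Fukuda, K., Saito, S., \& Tamura, A. (1991). Combinatorial face enumeration in arrangements and oriented matroids. \emph{Discrete Applied Mathematics}, 31, 141--149.

\bibitem[Green and Tao(2006)]{Green2006} Green, B., \& Tao, T. (2006). Compressions, convex geometry and the Freiman--Bilu theorem. \emph{Quarterly Journal of Mathematics}, 57, 495--504.

\bibitem[Han(1978)]{Han1978} Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 36, 133--156.

\bibitem[He et al.(2020)]{He2020} He, J., Li, L., Xu, J., \& Zheng, C. (2020). ReLU deep neural networks and linear finite elements. \emph{Journal of Computational Mathematics}, 38, 502--527.

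\bibitem[Huang(2022)]{Huang2022} Huang, C. (2022). Theoretical exploration of solutions of feedforward ReLU networks. arXiv:2202.01919.

\bibitem[Manners(2015)]{Manners2015} Manners, F. (2015). Finding a low-dimensional piece of a set of integers. arXiv:1512.06272.

\bibitem[Rogozin(1961)]{Rogozin1961} Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory of Probability and Its Applications}, 6, 94--97.

\bibitem[Tarela and Mart\'inez(1999)]{Tarela1999} Tarela, J. M., \& Mart\'inez, M. V. (1999). Region configurations for realizability of lattice piecewise-linear models. \emph{Mathematical and Computer Modelling}, 30, 17--27.

\bibitem[Zanotti(2025)]{Zanotti2025} Zanotti, L. (2025). Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525.
\end{thebibliography}

\end{document}
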